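# MONOTONE CONVERGENCE FACTORS OF RESTARTED KRYLOV SUBSPACE EIGENSOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted Krylov subspace iterations for symmetric eigenvalue problems are usually analyzed by bounding the factor by which one step reduces the Ritz value error. This paper asks how the factors of consecutive steps are related.

We work in exact arithmetic with a fixed Krylov degree and a fixed number $s$ of retained Ritz vectors, and we assume that the retained Ritz values have passed the $(s+1)$st eigenvalue. Then the iteration either terminates in the next step, or its convergence factors increase strictly forever. The factors refer to Knyazev's ratio of eigenvalue distances for $s=1$, and to a weighted sum of such ratios for $s>1$. Conversely, any finite strictly increasing sequence in $(0,1)$ gives the initial factors for a suitable matrix and initial subspace, provided that the degree is large enough. Moreover, the error belonging to each wanted eigenvalue has its own limit factor in $(0,1)$, unless the first step captures its eigenspace exactly. The results cover the restarted block Lanczos method and the thick-restart Lanczos method.

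**Key words.** Krylov subspace, Rayleigh-Ritz procedure, thick restart, convergence factor, logarithmic convexity, Hua's matrix inequality.

## 1. Introduction

Consider the generalized eigenvalue problem

$$Ax=\lambda Mx,\qquad A,M\in\mathbb R^{n\times n},\tag{1.1}$$

with symmetric and positive definite matrices, and let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues. If (1.1) comes from an elliptic differential operator, then $n$ is large and only a few of the smallest eigenvalues are wanted. Krylov subspaces approximate them well, but limited memory forces the computation to restart. Much is known about the slowest possible progress between two restarts. The subject here is the whole convergence curve of an individual run.

### 1.1. Restarted Krylov subspace iterations

Fix integers $k\ge2$ and $1\le s<n$. Given an $s$-dimensional subspace $\mathcal X^{(\ell)}$, one step applies the Rayleigh-Ritz procedure for $(A,M)$ to

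$$\mathcal X^{(\ell)}+A^{-1}M\mathcal X^{(\ell)}+\dots+(A^{-1}M)^{k-1}\mathcal X^{(\ell)}.\tag{1.2}$$

Ritz vectors for the $s$ smallest Ritz values span $\mathcal X^{(\ell+1)}$. The case $s=1$ is the iteration analyzed by Neymeyr and Zhou [11], and general $s$ gives the restarted block Lanczos method. If $\mathcal X^{(0)}$ is itself a Krylov subspace, then one obtains the thick-restart Lanczos method or, equivalently, the implicitly restarted Lanczos method with exact shifts [10, 13, 16].

### 1.2. Reduction to a symmetric matrix

As in [11], we pass to $H=A^{-1/2}MA^{-1/2}$ and $\mathcal Y^{(\ell)}=A^{1/2}\mathcal X^{(\ell)}$. The eigenvalues $\mu_j=1/\lambda_j$ of $H$ satisfy $\mu_1\ge\dots\ge\mu_n$, and the iteration becomes

$$\mathcal Y^{(\ell+1)}\leftarrow \mathrm{RR}_{\max,s}\big(\mathcal K^k(\mathcal Y^{(\ell)})\big),\qquad \mathcal K^k(\mathcal Y)=\mathcal Y+H\mathcal Y+\dots+H^{k-1}\mathcal Y.\tag{1.3}$$

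Here $\mathrm{RR}_{\max,s}$ returns the span of orthonormal Ritz vectors for the $s$ largest Ritz values. We write $\theta_1^{(\ell)}\ge\dots\ge\theta_s^{(\ell)}$ for the Ritz values of $H$ in $\mathcal Y^{(\ell)}$. By the Courant-Fischer principles, $\theta_j^{(\ell)}\le\theta_j^{(\ell+1)}\le\mu_j$. The Rayleigh quotient is $\mu(y)=y^THy/y^Ty$, and $T_{k-1}$ is the Chebyshev polynomial of degree $k-1$.

### 1.3. The single-step estimate for $s=1$

The following result is Theorem 3.1 (ii) in [11]. For $i=1$ it goes back to Knyazev [8].

**THEOREM 1.1.** *Let $\mu_n<\mu_{i+1}<\mu(y)<\mu_i$, and let $y'$ result from $y$ by one step of (1.3) with $s=1$. Then*

$$\Delta_i(y')\le T_{k-1}^{-2}\Big(1+2\,\frac{\mu_i-\mu_{i+1}}{\mu_{i+1}-\mu_n}\Big)\,\Delta_i(y),\qquad\text{where}\quad \Delta_i(y)=\frac{\mu_i-\mu(y)}{\mu(y)-\mu_{i+1}}.$$

Since the same measure appears on both sides, the estimate can be applied recursively. This treats every step as if it had no past. In discussing their Ritz vector experiments, the authors of [11] point out that such a recursion cannot detect an acceleration over several steps.

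### 1.4. Aim and overview

We ask which sequences of factors $\Delta_1(y^{(\ell+1)})/\Delta_1(y^{(\ell)})$ a run in the interval $(\mu_2,\mu_1)$ can produce. If the matrix and $k$ are free, then the finite sequences of positive factors that occur are exactly the strictly increasing sequences in $(0,1)$. In this measure, the iteration can only slow down. We prove this for every $s$ with a suitable extension of $\Delta_1$. We also show that the error belonging to each wanted eigenvalue converges exactly linearly, unless its eigenspace is captured at once.

Section 2 reviews related work. Section 3 states and proves the main theorem. Section 4 applies it to thick restarts and to error estimation. Exact arithmetic is assumed throughout.

## 2. Known results on consecutive restarts

For linear systems, the slowing down of restarted methods is well known. Monotone quantities for steepest descent and restarted conjugate gradients appear in the work of Akaike [2] and Forsythe [5]; see also [12]. The next statement is the symmetric case of a theorem of Vecharynski and Langou [14].

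**THEOREM 2.1.** *Let $Q$ be symmetric and nonsingular. Let $r_{\ell+1}=p_\ell(Q)r_\ell$, where $p_\ell$ minimizes $\|p(Q)r_\ell\|$ among the polynomials with $\deg p\le k-1$ and $p(0)=1$. Then $\|r_\ell\|^2\le\|r_{\ell-1}\|\,\|r_{\ell+1}\|$.*

The reason is the identity $r_{\ell-1}^Tr_{\ell+1}=(p_\ell(Q)r_{\ell-1})^Tr_\ell=\|r_\ell\|^2$. We borrow this device of moving the new polynomial to the old iterate. The question of which curves can be prescribed is modeled on the results [6, 15] for GMRES, whose constructions use nonsymmetric matrices.

For eigenvalue problems, sharp upper bounds for $s=1$ are given in [3, 18], and upper bounds for block iterations in [8, 17]. Sorensen [13] and Aishima [1] prove global convergence of restarted Lanczos methods. These results do not bound the error of a given run from below.

The closest work is that of Zhuk on $s=1$. It treats the asymptotic rate of steepest descent [19] and, for general $k$, the convergence of the iteration parameters along even and odd steps [20]. We therefore claim no novelty for limit statements with $s=1$. The limit statements for $s>1$, the non-asymptotic monotonicity and its converse appear to be new. For $s=1$ this assessment comes with the reservation that the full texts of [19, 20] were not available to us. Our proofs do not assume that the error directions approach a limit cycle. For restarted conjugate gradients such a cycle need not exist [4].

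### 2.1. A numerical comparison of two error measures

The literal analogue of Theorem 2.1 for the errors $\mu_1-\mu(y^{(\ell)})$ is false. Take $H=\operatorname{diag}(3,2,1)$, $y^{(0)}=(2,4,1)^T$, $s=1$ and $k=2$. Each step amounts to solving a quadratic equation, and the rounded results are as follows.

| $\ell$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\mu(y^{(\ell)})$ | 2.1429 | 2.7287 | 2.9713 | 2.9975 |
| $(\mu_1-\mu(y^{(\ell+1)}))/(\mu_1-\mu(y^{(\ell)}))$ | 0.3165 | 0.1057 | 0.0889 | 0.0869 |
| $\Delta_1(y^{(\ell+1)})/\Delta_1(y^{(\ell)})$ | 0.0620 | 0.0793 | 0.0865 | 0.0867 |

The plain errors suggest an acceleration. In contrast, the factors of $\Delta_1$ increase while staying below the bound $1/9$ of Theorem 1.1.

## 3. The new results on the convergence factors

Let $\tau$ be a number with

$$\mu_{s+1}\le\tau<\theta_s^{(0)}.\tag{3.1}$$

Then $\mu_s>\mu_{s+1}$, and the iterates of (1.3) are uniquely determined. Let $\mathcal W$ be the invariant subspace for $\mu_1,\dots,\mu_s$. We call an $s$-dimensional subspace $\mathcal Y$ *admissible* if its Ritz values $\theta_1\ge\dots\ge\theta_s$ all exceed $\tau$. Every iterate is admissible. The error of an admissible subspace is measured by

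$$D(\mathcal Y)=\sum_{j=1}^s\frac1{\mu_j-\tau}\,\frac{\mu_j-\theta_j}{\theta_j-\tau}=\sum_{j=1}^s\Big(\frac1{\theta_j-\tau}-\frac1{\mu_j-\tau}\Big).\tag{3.2}$$

For $s=1$ and $\tau=\mu_2$ this is $\Delta_1/(\mu_1-\mu_2)$. Up to an additive constant, $D$ is the trace functional of the pair $(I,H-\tau I)$, cf. [9].

**THEOREM 3.1.** *Let $H\in\mathbb R^{n\times n}$ be symmetric, $k\ge2$ and $1\le s<n$. Suppose that the iteration (1.3) satisfies (3.1) and $\mathcal Y^{(1)}\ne\mathcal W$. Put $D_\ell=D(\mathcal Y^{(\ell)})$ and*

$$\kappa_j=1\Big/\,T_{k-1}\Big(1+2\,\frac{\mu_j-\mu_{s+1}}{\mu_{s+1}-\mu_n}\Big),\qquad j=1,\dots,s.$$

*(i) Monotone factors: All $D_\ell$ are positive, and $q_\ell=D_{\ell+1}/D_\ell$ satisfies*

$$0<q_0<q_1<q_2<\dots<\kappa_s^2<1.\tag{3.3}$$

*(ii) Individual limit factors: Let $i\le s$, and let $\mathcal W_i$ be the eigenspace of $\mu_i$. Put $J=\{j:\mu_j=\mu_i\}$ and $\varepsilon_\ell=\sum_{j\in J}(\mu_i-\theta_j^{(\ell)})$. If $\mathcal W_i\not\subseteq\mathcal Y^{(1)}$, then all $\varepsilon_\ell$ are positive, and the following limits exist and satisfy*

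$$0<\lim_{\ell\to\infty}\frac{\varepsilon_{\ell+1}}{\varepsilon_\ell}=\lim_{\ell\to\infty}\frac{\sin\angle(\mathcal W_i,\mathcal Y^{(\ell+2)})}{\sin\angle(\mathcal W_i,\mathcal Y^{(\ell)})}\le\kappa_i^2.\tag{3.4}$$

*Here $\angle(\mathcal W_i,\mathcal Y)$ is the largest Euclidean angle between a vector of $\mathcal W_i$ and $\mathcal Y$.*

*(iii) Prescribed factors: Conversely, let $0<q_0^*<\dots<q_{L-1}^*<1$, $s\ge1$ and $k\ge L+2$. Then there are a positive definite $H$ and a subspace $\mathcal Y^{(0)}$ which satisfy the above assumptions with $\tau=\mu_{s+1}$ and give $q_\ell=q_\ell^*$ for $\ell=0,\dots,L-1$.*

*Remark.* The assumptions imply $\mu_{s+1}>\mu_n$, since otherwise $\mathcal W=(H-\mu_nI)\mathcal Y^{(0)}$ would be found in the first step. By (3.3), the first step gives a lower bound for the entire run:

$$q_0^{\ell}\,D_0\le D_\ell\le\kappa_s^{2\ell}\,D_0 .$$

The monotonicity does not extend to the intervals of Theorem 1.1 with $\mu_i<\mu_1$. A run that converges to $\mu_1$ leaves such an interval, so that positive factors of $\Delta_i$ are followed by a nonpositive one.

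Sections 3.1–3.3 prove the three parts in turn.

### 3.1. Proof of the monotonicity (3.3)

The idea is easiest to see for $s=1$. Three consecutive iterates $x,y,z$ turn out to satisfy $x^THz=\mu(y)\,x^Tz$. Hence

$$\Delta_1(y)=\frac{x^T(\mu_1I-H)z}{x^T(H-\mu_2I)z}.$$

The form in the numerator is semidefinite and obeys the Cauchy-Schwarz inequality. The form in the denominator has exactly one positive eigenvalue and is positive at $x$ and $z$, so it obeys the reversed inequality. Thus $\Delta_1(y)^2\le\Delta_1(x)\Delta_1(z)$. For general $s$ we need a two-subspace version of $D$ and a Cauchy-Schwarz inequality for it.

We may assume that $H=\operatorname{diag}(\Lambda_1,\Lambda_2)$ is diagonal with $\Lambda_1=\operatorname{diag}(\mu_1,\dots,\mu_s)$. Put

$$B=H-\tau I=\operatorname{diag}(P,-N).$$

Then $P$ is positive definite and $N$ is positive semidefinite. Since $B$ is positive definite on an admissible subspace, such a subspace meets $\mathcal W^\perp$ only in $0$. Hence admissible subspaces $\mathcal X$ and $\mathcal Z$ have unique bases of the form

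$$X=\begin{pmatrix}P^{-1/2}\\F\end{pmatrix},\qquad Z=\begin{pmatrix}P^{-1/2}\\ \widetilde F\end{pmatrix}.$$

Put $S=N^{1/2}F$ and $U=N^{1/2}\widetilde F$. As $X^TBX=I-S^TS$, admissibility is equivalent to $\|S\|_2<1$, and likewise $\|U\|_2<1$. So $X^TBZ=I-S^TU$ is nonsingular, and we can define

$$D(\mathcal X,\mathcal Z)=\operatorname{tr}\big((X^TBZ)^{-1}X^TZ\big)-\operatorname{tr}P^{-1}.$$

This expression is unchanged if other bases are used, and $D(\mathcal X,\mathcal X)=D(\mathcal X)$. Let $f_i^T$ and $\widetilde f_i^T$ be the rows of $F$ and $\widetilde F$, and let $e_j$ be the unit vectors of $\mathbb R^s$. From $X^TZ=P^{-1}+F^T\widetilde F$ and $(I-S^TU)^{-1}-I=S^T(I-US^T)^{-1}U$ we get

$$D(\mathcal X,\mathcal Z)=\sum_{j=1}^s\frac{(Se_j)^T(I-US^T)^{-1}(Ue_j)}{\mu_j-\tau}+\sum_{i=1}^{n-s}\widetilde f_i^T(I-S^TU)^{-1}f_i.\tag{3.5}$$

In particular,

$$D(\mathcal X)\ge\operatorname{tr}(F^TF),\tag{3.6}$$

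and $D(\mathcal X)=0$ holds only for $\mathcal X=\mathcal W$.

The first lemma says that the Ritz values of an iterate can be read off from its two neighbors.

**LEMMA 3.2.** *Let $\ell\ge1$, and let $X$ and $Z$ be bases of $\mathcal Y^{(\ell-1)}$ and $\mathcal Y^{(\ell+1)}$. Let $Y$ be an orthonormal basis of Ritz vectors of $\mathcal Y^{(\ell)}$, and put $\Theta=Y^THY$ and $G=X^TY$.*

*(a) For each $z\in\mathcal K^k(\mathcal Y^{(\ell)})$ there is a $c\in\mathbb R^s$ with $X^Tz=Gc$ and $X^THz=G\Theta c$.*

*(b) The matrices $G$ and $X^TZ$ are nonsingular, and $(X^TZ)^{-1}X^THZ$ is similar to $\Theta$. In particular, $D(\mathcal Y^{(\ell-1)},\mathcal Y^{(\ell+1)})=D_\ell$.*

*Proof.* The residual $HY-Y\Theta$ is orthogonal to $H^jX$ for $j=0,\dots,k-1$. By induction, $X^TH^jY=G\Theta^j$ for $j=0,\dots,k$. If $z=\sum_{j<k}H^jYc_j$, then (a) holds with $c=\sum_{j<k}\Theta^jc_j$.

Applying (a) to the columns of $Z$ gives a square matrix $C$ with $X^TZ=GC$ and $X^THZ=G\Theta C$. Since $X^TBZ=G(\Theta-\tau I)C$ is nonsingular, so are $G$ and $C$. Therefore $(X^TZ)^{-1}X^THZ=C^{-1}\Theta C$ and $(X^TBZ)^{-1}X^TZ=C^{-1}(\Theta-\tau I)^{-1}C$. ∎

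The second lemma is a form of Hua's matrix inequality [7]. We include the proof because the case of equality is needed.

**LEMMA 3.3.** *Let $S$ and $U$ be real matrices of the same size with spectral norms less than $1$. For all vectors $a$ and $b$,*

$$\big(b^T(I-S^TU)^{-1}a\big)^2\le a^T(I-S^TS)^{-1}a\;\cdot\;b^T(I-U^TU)^{-1}b.$$

*If equality holds with $a,b\ne0$, then $v=(I-S^TU)^{-1}a$ satisfies $Sv=Uv$, and $b$ is a multiple of $(I-U^TU)v$.*

*Proof.* Hua's identity, which can be checked by expanding both sides, reads

$$(I-U^TS)(I-S^TS)^{-1}(I-S^TU)=I-U^TU+(S-U)^T(I-SS^T)^{-1}(S-U).$$

It gives $v^T(I-U^TU)v\le a^T(I-S^TS)^{-1}a$, with equality only if $Sv=Uv$. Combine this with the Cauchy-Schwarz inequality $(b^Tv)^2\le v^T(I-U^TU)v\cdot b^T(I-U^TU)^{-1}b$. ∎

**LEMMA 3.4.** *Admissible subspaces satisfy $D(\mathcal X,\mathcal Z)^2\le D(\mathcal X)D(\mathcal Z)$. The inequality is strict if $0<D(\mathcal Z)<D(\mathcal X)$ and $B\mathcal X\ne\mathcal W$.*

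*Proof.* Denote the $n$ terms of (3.5) by $d_1,\dots,d_n$. Denote the corresponding terms of $D(\mathcal X,\mathcal X)$ and $D(\mathcal Z,\mathcal Z)$ by $\xi_j^2$ and $\zeta_j^2$, with $\xi_j,\zeta_j\ge0$. Apply Lemma 3.3 to the second sum with $a=f_i$ and $b=\widetilde f_i$. Apply it to the first sum with $(U^T,S^T)$ in place of $(S,U)$, and with $a=Ue_j$ and $b=Se_j$. This gives $|d_j|\le\xi_j\zeta_j$ for all $j$, and so

$$D(\mathcal X,\mathcal Z)^2\le\Big(\sum_j\xi_j\zeta_j\Big)^2\le D(\mathcal X)D(\mathcal Z).$$

Suppose that equality holds under the additional assumptions. Then $|d_j|=\xi_j\zeta_j$ and $\zeta_j=c\,\xi_j$ for all $j$, with a constant $0<c<1$. The condition $B\mathcal X\ne\mathcal W$ means $S\ne0$. Choose $j\le s$ with $Se_j\ne0$. Then $\zeta_j>0$, so $Ue_j\ne0$. By Lemma 3.3, the vector $v=(I-US^T)^{-1}Ue_j$ satisfies

$$S^Tv=U^Tv,\qquad Ue_j=(I-UU^T)v,\qquad Se_j=\alpha(I-SS^T)v$$

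for some $\alpha$. With $\nu=\|v\|^2-\|S^Tv\|^2>0$ we obtain $\alpha\nu=v^TSe_j=v^TUe_j=\nu$. Thus $\alpha=1$ and $\xi_j^2=\nu/(\mu_j-\tau)=\zeta_j^2$. This contradicts $c<1$. ∎

*Proof of Theorem 3.1 (i).* We first derive the upper bound by the usual Chebyshev comparison. Let $\mathcal X=\mathcal Y^{(\ell)}$ and

$$p(t)=T_{k-1}\Big(1+2\,\frac{t-\mu_{s+1}}{\mu_{s+1}-\mu_n}\Big),\qquad C_1=p(\Lambda_1)^{-1},\qquad C_2=p(\Lambda_2).\tag{3.7}$$

These diagonal matrices satisfy $\|C_1\|_2=\kappa_s<1$ and $\|C_2\|_2\le1$. Passing from $\mathcal X$ to $p(H)\mathcal X$ replaces $F$ by $C_2FC_1$ and $S$ by $C_2SC_1$, so admissibility is preserved. We apply the two factors one after the other.

The left factor does not increase $S^TS$ or $F^TF$ in the semidefinite order. Hence it does not increase

$$D(\mathcal X)=\operatorname{tr}\big((I-S^TS)^{-1}(P^{-1}+F^TF)\big)-\operatorname{tr}P^{-1}.$$

The right factor multiplies each term of (3.5) with $\mathcal Z=\mathcal X$ by at most $\kappa_s^2$. For the first sum this follows from $(I-SC_1^2S^T)^{-1}\preceq(I-SS^T)^{-1}$. For the second sum it follows from

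$$C_1(I-C_1S^TSC_1)^{-1}C_1=(C_1^{-2}-S^TS)^{-1}\preceq\kappa_s^2(I-S^TS)^{-1}.$$

Since $p(H)\mathcal X\subseteq\mathcal K^k(\mathcal X)$, the Courant-Fischer principles yield

$$D_{\ell+1}\le D(p(H)\mathcal X)\le\kappa_s^2D_\ell.\tag{3.8}$$

Lemmas 3.2 and 3.4 give $D_\ell^2\le D_{\ell-1}D_{\ell+1}$ for $\ell\ge1$. As $D_0\ge D_1>0$, all $D_\ell$ are positive by induction. Further, $D_{\ell+1}<D_{\ell-1}$ by (3.8). Finally, $B\mathcal Y^{(\ell-1)}\ne\mathcal W$, because $\mathcal W\subseteq\mathcal K^k(\mathcal Y^{(\ell-1)})$ would imply $D_\ell=0$. So the inequality of Lemma 3.4 is strict, which means $q_{\ell-1}<q_\ell$. Together with (3.8) this proves (3.3). ∎

### 3.2. Analysis of the individual limit factors (3.4)

The sum $D_\ell$ is dominated by the most slowly converging Ritz values, so part (i) does not control the faster ones from below. We first exclude that an eigenvector is captured exactly in a late step. Then we localize Lemma 3.2 at one eigenvalue.

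**LEMMA 3.5.** *An eigenvector of $H$ which lies in some $\mathcal Y^{(\ell)}$ with $\ell\ge1$ already lies in $\mathcal Y^{(1)}$. Under the assumptions of Theorem 3.1 (ii), all $\varepsilon_\ell$ are positive.*

*Proof.* Let $\ell\ge1$, and let $w\in\mathcal Y^{(\ell+1)}$ be an eigenvector with eigenvalue $\mu$. Admissibility gives $\mu>\tau$. Take $c$ from Lemma 3.2 (a) for $z=w$. Then $G\Theta c=\mu Gc$, and so $\Theta c=\mu c$. Since $X^THY=G\Theta$, the vector $u=w-Yc$ satisfies

$$X^Tu=X^THu=0,\qquad u^T(H-\mu I)u=c^T(\Theta-\mu I)c=0.$$

Thus $X^TBu=0$ and $u^TBu=(\mu-\tau)\|u\|^2$. If $u\ne0$, then $B$ is positive definite on the $(s+1)$-dimensional space $\mathcal Y^{(\ell-1)}+\operatorname{span}\{u\}$. But $B$ has only $s$ positive eigenvalues. Hence $w=Yc\in\mathcal Y^{(\ell)}$, and the first claim follows by induction.

Now let $J=\{a+1,\dots,b\}$, and suppose that $\varepsilon_\ell=0$. As $\varepsilon_\ell$ is nonincreasing, we may take $\ell\ge1$. The Rayleigh quotient is at least $\mu_i$ on the span of the first $b$ Ritz vectors of $\mathcal Y^{(\ell)}$. This span contains a subspace of dimension $b-a$ which is orthogonal to the eigenvectors for $\mu_1,\dots,\mu_a$. That subspace must equal $\mathcal W_i$. So $\mathcal W_i\subseteq\mathcal Y^{(\ell)}$, and hence $\mathcal W_i\subseteq\mathcal Y^{(1)}$, contrary to the assumption. ∎

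For small matrices $E,\widetilde E\in\mathbb R^{(n-s)\times s}$ put

$$\Pi(E,\widetilde E)=(I+E^T\widetilde E)^{-1}(\Lambda_1+E^T\Lambda_2\widetilde E).$$

Fix a circle around $\mu_i$ which separates it from the other eigenvalues of $\Lambda_1$. For small $E$ and $\widetilde E$ it encloses exactly $|J|$ eigenvalues $\vartheta$ of $\Pi(E,\widetilde E)$. Let $\phi(E,\widetilde E)$ be the sum of the corresponding differences $\mu_i-\vartheta$. Let $E_J$ consist of the columns of $E$ with indices in $J$. For such matrices we use the inner product $\langle V,\widetilde V\rangle=\operatorname{tr}\big(V^T(\mu_iI-\Lambda_2)\widetilde V\big)$ and its norm $|V|$.

**LEMMA 3.6.** *As $E,\widetilde E\to0$,*

$$\phi(E,\widetilde E)=\langle E_J,\widetilde E_J\rangle+O\big(\|E\|+\|\widetilde E\|\big)\,|E_J|\,|\widetilde E_J|.$$

*Proof.* The function $\phi$ is real analytic near zero, since it is a contour integral of $(\mu_i-z)\operatorname{tr}(zI-\Pi)^{-1}$. If $\widetilde E_J=0$, then $\Pi e_j=\mu_ie_j$ for all $j\in J$, so that $\phi=0$. Transposition shows that $\phi$ is symmetric in its arguments. Hence $\phi$ also vanishes if $E_J=0$. Every monomial of its Taylor series therefore contains an entry of $E_J$ and an entry of $\widetilde E_J$.

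It remains to identify the quadratic part. Up to terms of order four, $\Pi=\Lambda_1+E^T\Lambda_2\widetilde E-E^T\widetilde E\Lambda_1$. To first order, a perturbation of $\Lambda_1$ changes the sum of the enclosed eigenvalues by the trace of its $J\times J$ block. Here this trace is $-\langle E_J,\widetilde E_J\rangle$. ∎

*Proof of Theorem 3.1 (ii).* Write $\mathcal Y^{(\ell)}$ as the column space of $\binom{I}{E^{(\ell)}}$, and put $V_\ell=E_J^{(\ell)}$. In the notation of Section 3.1 we have $E=FP^{1/2}$. So (3.6) and (3.8) give $\|E^{(\ell)}\|=O(\kappa_s^\ell)$. For large $\ell$, the definition of the Ritz values and Lemma 3.2 (b) show that

$$\varepsilon_\ell=\phi(E^{(\ell)},E^{(\ell)})=\phi(E^{(\ell-1)},E^{(\ell+1)}).$$

By Lemma 3.6,

$$\varepsilon_\ell=\big(1+O(\kappa_s^\ell)\big)|V_\ell|^2,\qquad \varepsilon_\ell=\langle V_{\ell-1},V_{\ell+1}\rangle+O(\kappa_s^\ell)\,|V_{\ell-1}|\,|V_{\ell+1}|.\tag{3.9}$$

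Hence $\varepsilon_\ell^2\le(1+c\kappa_s^\ell)\,\varepsilon_{\ell-1}\varepsilon_{\ell+1}$ for some $c>0$ and all large $\ell$. The positive sequence

$$\frac{\varepsilon_{\ell+1}}{\varepsilon_\ell}\prod_{j=0}^{\ell}(1+c\kappa_s^j)$$

is therefore eventually nondecreasing. It is bounded because $\varepsilon_{\ell+1}\le\varepsilon_\ell$ and the product converges. Thus $\varepsilon_{\ell+1}/\varepsilon_\ell$ has a limit $q>0$.

With (3.7), the subspace $p(H)\mathcal Y^{(\ell)}$ has the coordinates $\widehat E=C_2E^{(\ell)}C_1$, and $|\widehat E_J|\le\kappa_i|V_\ell|$. The Courant-Fischer principles and Lemma 3.6 give

$$\varepsilon_{\ell+1}\le\phi(\widehat E,\widehat E)\le(1+o(1))\,\kappa_i^2\,\varepsilon_\ell .$$

So $q\le\kappa_i^2$. Finally, (3.9) implies

$$|V_{\ell+2}-qV_\ell|^2=\varepsilon_{\ell+2}-2q\,\varepsilon_{\ell+1}+q^2\varepsilon_\ell+o(\varepsilon_\ell)=o(|V_\ell|^2).$$

Since

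$$\sin\angle(\mathcal W_i,\mathcal Y^{(\ell)})=\big\|(I+E^{(\ell)}E^{(\ell)T})^{-1/2}V_\ell\big\|_2=(1+o(1))\,\|V_\ell\|_2,$$

the second limit in (3.4) also equals $q$. ∎

### 3.3. Construction of iterations with prescribed factors

It suffices to prove part (iii) for $s=1$. For larger $s$, one adds $s-1$ larger eigenvalues to the matrix and includes their eigenvectors in the initial subspace. By lengthening the prescribed sequence we may also assume $k=L+2$. The proof has two steps.

1. We realize the factors approximately for the linear iteration of Theorem 2.1. The matrix has $L+1$ pairs of close eigenvalues. Pair $i$ contributes to the norm in every second step up to step $i$, and is negligible afterwards.
2. We transfer the construction to (1.3) and remove the approximation error by a fixed point argument.

Let $x_i=L+1+(-1)^ii$ for $i=0,\dots,L$. These are distinct positive integers, and each one with even index exceeds each one with odd index. Put

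$$\omega(x)=x\prod_{i=0}^L(x-x_i),\qquad g_i(x)=\frac{\omega(x)}{(x-x_i)\,\omega'(x_i)},\qquad c_i=g_i'(0)=-\frac{\omega'(0)}{x_i\,\omega'(x_i)}\ne0.$$

Thus $\deg g_i=k-1$, $g_i(0)=0$ and $g_i(x_j)=\delta_{ij}$. For $0<h<1/2$ let $Q$ be the diagonal matrix with the entries $h$, $x_i$ and $x_i+h$, where $i=0,\dots,L$. The corresponding components of a vector are called $a$, $u_i$ and $v_i$.

Given positive parameters $b_0,\dots,b_L$, put $\beta_\ell=1+b_\ell+b_{\ell+2}+\cdots$, with indices up to $L$. Define $r_0$ by

$$a=1,\qquad u_i=\begin{cases}\sqrt{b_i},& i\text{ even},\\ hc_i/\sqrt{b_i},& i\text{ odd},\end{cases}\qquad v_i=h^{1/2+\lfloor i/2\rfloor}u_i.$$

**LEMMA 3.7.** *Let $r_\ell$ be the iterates of Theorem 2.1 for these data and $k=L+2$. As $h\to0$,*

$$\frac{\|r_{\ell+1}\|^2}{\|r_\ell\|^2}\to\frac1{\beta_\ell\,\beta_{\ell+1}},\qquad \ell=0,\dots,L-1.$$

*For small $h$, each of $r_0,\dots,r_L$ has at least $k$ nonzero components. Both statements hold uniformly for $(b_0,\dots,b_L)$ in compact subsets of $(0,\infty)^{L+1}$.*

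*Proof.* All estimates below are uniform on such a compact set. We write $f\asymp g$ if $|f/g|$ lies between two positive constants for small $h$. Put $a_0=1$ and $a_\ell=(\beta_1\cdots\beta_\ell)^{-1}$. We show by induction that the components of $r_\ell$, $\ell\le L$, satisfy $a\to a_\ell$ and

$$\begin{aligned}
u_i^2&=(1+o(1))\,b_ia_\ell^2&&\text{for }i\ge\ell,\ i-\ell\text{ even (large pairs)},\\
u_i^2&=(1+o(1))\,h^2c_i^2a_\ell^2/b_i&&\text{for }i>\ell,\ i-\ell\text{ odd (small pairs)},\\
v_i/u_i&\asymp h^{1/2+\lfloor(i-\ell)/2\rfloor}&&\text{for }i\ge\ell,\\
u_i^2+v_i^2&\asymp h&&\text{for }i<\ell.
\end{aligned}\tag{3.10}$$

These relations give $\|r_\ell\|^2\to a_\ell^2\beta_\ell$ and imply both claims. They hold for $\ell=0$. Assume them for some $\ell<L$. Let $p$ be the polynomial of this step, and mark the components of $r_{\ell+1}=p(Q)r_\ell$ by a plus sign.

*A bound for $p$.* We have $\|r_{\ell+1}\|\le\|r_\ell\|=O(1)$. Each pair of $r_\ell$ has a component whose modulus is at least a constant times $h$. So $p=O(1/h)$ at one node of each pair. Interpolation at these nodes and at $0$ shows that the coefficients of $p$ are $O(1/h)$. Hence

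$$d_i:=p(x_i+h)-p(x_i)=hp'(x_i)+O(h)=O(1).$$

*The normal equations.* The vector $r_{\ell+1}$ is orthogonal to $g_i(Q)r_\ell$. We insert $g_i(h)=hc_i+O(h^2)$, $g_i(x_j+h)=\delta_{ij}+O(h)$ and $v_jv_j^+=O(h^{1/2})$. This gives

$$u_iu_i^++v_iv_i^+=(u_i^2+v_i^2)\,p(x_i)+v_i^2d_i=-h\big(c_iaa^++o(1)\big).\tag{3.11}$$

Since all $v_i^2$ are $O(h)$, we get $p(x_i)=O(h)$ for the large pairs and $p(x_i)=O(1)$ for $i<\ell$. For $i>\ell$ we have $v_i^2=O(h^3)$ and thus $v_iv_i^+=O(h^2)$. Therefore

$$u_iu_i^+=u_i^2\,p(x_i)=-h\big(c_iaa^++o(1)\big),\qquad i>\ell.\tag{3.12}$$

As $a^+=p(h)a$, the small pairs satisfy $hp(x_i)=-(b_i/c_i)\,p(h)+o(1)$.

*The components $a$ and $u_i$.* The representation $p=1+\sum_i(p(x_i)-1)g_i$ yields

$$p(h)=1+\sum_ic_i\,hp(x_i)+o(1)=1-(\beta_{\ell+1}-1)\,p(h)+o(1).$$

So $p(h)\to1/\beta_{\ell+1}$ and $a^+\to a_{\ell+1}$. Now (3.12) gives the first two lines of (3.10) for $\ell+1$.

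*The components $v_i$.* The same representation shows that, coefficientwise,

$$hp(x)\to\bar p(x)=\frac{\omega(x)}{\beta_{\ell+1}\,\omega'(0)}\sum_{j\text{ small}}\frac{b_jx_j}{x-x_j}.$$

The sum contains $j=\ell+1$. At the node $x_i$ of a large pair, all its terms have the same sign. Hence $\bar p'(x_i)\ne0$, so that $d_i\asymp1$ and $p(x_i+h)\asymp1$.

For a large pair with $i>\ell$, (3.12) gives $p(x_i)\asymp h$. So $v_i/u_i$ is multiplied by a factor $\asymp1/h$. For a small pair we have $p(x_i)\asymp1/h$, and $v_i/u_i$ is multiplied by $1+O(h)$. This proves the third line of (3.10) for $\ell+1$.

*The pairs with $i\le\ell$.* For $i=\ell$ we have $u_i^+=O(h)$ and $v_i^+\asymp h^{1/2}$. For $i<\ell$, the polynomial $p$ is bounded at both nodes, so $(u_i^+)^2+(v_i^+)^2=O(h)$. The matching lower bound follows from (3.11) and the Cauchy-Schwarz inequality. This proves the last line of (3.10) for $\ell+1$. ∎

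*Proof of Theorem 3.1 (iii).* For a tuple $t$ with $0<t_0<\dots<t_{L-1}<1$ define

$$\beta_{L+2}=\beta_{L+1}=1,\qquad\beta_L=t_{L-1}^{-1/2},\qquad\beta_\ell=\frac1{t_\ell\,\beta_{\ell+1}}\quad(\ell=L-1,\dots,0).$$

Then $\beta_{L-1}=\beta_L>1$, and $\beta_\ell/\beta_{\ell+2}=t_{\ell+1}/t_\ell>1$ for $\ell\le L-2$. So the parameters $b_\ell=\beta_\ell-\beta_{\ell+2}$ are positive and continuous in $t$, and the limits in Lemma 3.7 equal $t_\ell$.

Choose a closed ball $\mathcal B$ of such tuples with center $q^*=(q_0^*,\dots,q_{L-1}^*)$ and radius $\delta>0$. Fix $h$ so small that, for all $t\in\mathcal B$, the tuple of quotients in Lemma 3.7 is within $\delta/2$ of $t$ and the statement on nonzero components holds.

Put $\mu_1=2L+3$ and $H=\operatorname{diag}(\mu_1,\mu_1I-Q)$. This matrix is positive definite, and $\mu_2=\mu_1-h$. For $y=(1,\eta Q^{-1/2}r)$ with $r\neq0$ and small $\eta>0$ we have $\mu(y)\in(\mu_2,\mu_1)$ and

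$$\Delta_1(y)=\frac{\eta^2\|r\|^2}{h+\eta^2\big(h\,r^TQ^{-1}r-\|r\|^2\big)}.\tag{3.13}$$

The vectors of $\mathcal K^k(y)$ are $z=(p(0),\eta Q^{-1/2}p(Q)r)$ with $\deg p\le k-1$. Let $r$ have at least $k$ nonzero components. Then the Rayleigh-Ritz procedure selects a polynomial which maximizes

$$\frac{\eta^2}{\mu_1-\mu(z)}=\frac{p(0)^2+\eta^2\|Q^{-1/2}p(Q)r\|^2}{\|p(Q)r\|^2}.$$

On the right, the denominator is a positive definite form in $p$. At $\eta=0$ the numerator has rank one. So the largest eigenvalue of this pair of forms is simple, and its eigenvector, normalized by $p(0)=1$, is the polynomial of Theorem 2.1. The normalized maximizer is therefore continuous in $(\eta,r)$ near each such point $(0,r)$.

Start (1.3) with $y^{(0)}=(1,\eta Q^{-1/2}r_0)$. By (3.13) and the compactness of $\mathcal B$, the tuple $\Phi(t)=(q_0,\dots,q_{L-1})$ is continuous on $\mathcal B$ for small $\eta$. As $\eta\to0$, it converges uniformly to the tuple of quotients in Lemma 3.7. Fix $\eta$ with $\|\Phi(t)-t\|\le\delta$ on $\mathcal B$. Then $t\mapsto q^*+t-\Phi(t)$ maps $\mathcal B$ continuously into itself. Brouwer's theorem provides a fixed point, and there $\Phi(t)=q^*$. ∎

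### 3.4. The result for the pair $(A,M)$

Let $\rho_j^{(\ell)}=1/\theta_j^{(\ell)}$ be the Ritz values of $(A,M)$ in $\mathcal X^{(\ell)}$, and put $\sigma=1/\tau$. The identity $1/(\rho^{-1}-\sigma^{-1})=\sigma^2/(\sigma-\rho)-\sigma$ shows that (3.2) keeps its form up to the factor $\sigma^2$. This gives the following version of parts (i) and (ii).

**THEOREM 3.8.** *Let the iteration of Section 1.1 satisfy $\rho_s^{(0)}<\sigma\le\lambda_{s+1}$. Suppose that $\mathcal X^{(1)}$ is not the invariant subspace for $\lambda_1,\dots,\lambda_s$. Put $\gamma_j=(\lambda_j^{-1}-\lambda_{s+1}^{-1})/(\lambda_{s+1}^{-1}-\lambda_n^{-1})$.*

*(i) The errors*

$$\widehat D_\ell=\sum_{j=1}^s\frac1{\sigma-\lambda_j}\,\frac{\rho_j^{(\ell)}-\lambda_j}{\sigma-\rho_j^{(\ell)}}$$

*are positive. The factors $\widehat D_{\ell+1}/\widehat D_\ell$ increase strictly and stay below $T_{k-1}^{-2}(1+2\gamma_s)$.*

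*(ii) Let $i\le s$, and suppose that $\mathcal X^{(1)}$ does not contain the eigenspace of $\lambda_i$. Then the errors $\sum_{\lambda_j=\lambda_i}(\rho_j^{(\ell)}-\lambda_i)$ are positive, and their successive quotients converge to a limit in $\big(0,\,T_{k-1}^{-2}(1+2\gamma_i)\big]$.*

## 4. Two applications

**Application I: Thick restarts.** Let $m=s+k-1$ and $\mathcal Y^{(0)}=\mathcal K^s(y)$, so that the first search space is $\mathcal K^m(y)$. The *grade* of $y$ is the number of eigenspaces of $H$ to which $y$ is not orthogonal. Assume that it exceeds $m$. We use two known facts.

- If $\psi$ is the monic polynomial whose zeros are the $k-1$ discarded Ritz values, then the retained Ritz vectors span $\mathcal K^s(\psi(H)y)$; see [10, 13].
- If $\mu_1>\dots>\mu_s>\mu_{s+1}$ and $y$ is not orthogonal to any of the first $s$ eigenvectors, then $\theta_j^{(\ell)}\to\mu_j$ for $j\le s$; see [1].

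With these facts, no assumption on the initial Ritz values is needed.

**COROLLARY 4.1.** *Let $\mu_1>\dots>\mu_s>\mu_{s+1}$. Let $y$ have a grade larger than $m$, and let it not be orthogonal to any of the first $s$ eigenvectors. Then the thick-restart Lanczos method with basis size $m$ and $s$ retained Ritz vectors satisfies*

$$\lim_{\ell\to\infty}\frac{\mu_j-\theta_j^{(\ell+1)}}{\mu_j-\theta_j^{(\ell)}}\in(0,\kappa_j^2],\qquad j=1,\dots,s.$$

*In particular, no retained Ritz value converges superlinearly. For $\tau=\mu_{s+1}$, the factors $q_\ell$ increase strictly from the first index with $\theta_s^{(\ell)}>\mu_{s+1}$ onwards.*

*Proof.* Let $\chi$ be the monic polynomial whose zeros are all $m$ Ritz values. Then $\chi(H)y$ is nonzero and orthogonal to $\mathcal K^m(y)$. Suppose that its grade is at most $m$. Then some polynomial $f$ of degree less than $m$ agrees with $\chi$ at the eigenvalues present in $\chi(H)y$. This gives the contradiction $\|\chi(H)y\|^2=(\chi(H)y)^Tf(H)y=0$.

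As $\psi$ divides $\chi$, the grade of $\psi(H)y$ also exceeds $m$. By induction this holds for every restart vector. So no search space contains an eigenvector, since a polynomial of degree less than $m$ cannot annihilate $m$ spectral components. By [1], condition (3.1) holds with $\tau=\mu_{s+1}$ after finitely many steps. Apply Theorem 3.1 from that step on. ∎

**Application II: Error estimation.** Aitken's extrapolation estimates the remaining error from three consecutive approximations. Theorem 3.1 justifies its use for (1.3). The differences of the $D_\ell$ involve only the Ritz values and a number $\tau$ satisfying (3.1).

**COROLLARY 4.2.** *Under the assumptions of Theorem 3.1, for all $\ell\ge1$,*

$$D_{\ell+1}>\frac{(D_\ell-D_{\ell+1})^2}{D_{\ell-1}-2D_\ell+D_{\ell+1}}>0,$$

*and the quotient of $D_{\ell+1}$ and this lower bound tends to $1$. If $\mu_j$ with $j\le s$ is simple and its eigenvector is not in $\mathcal Y^{(1)}$, then*

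$$\mu_j-\theta_j^{(\ell+1)}=(1+o(1))\,\frac{\big(\theta_j^{(\ell+1)}-\theta_j^{(\ell)}\big)^2}{2\theta_j^{(\ell)}-\theta_j^{(\ell-1)}-\theta_j^{(\ell+1)}}.$$

*Proof.* The inequalities follow from

$$D_{\ell+1}(D_{\ell-1}-2D_\ell+D_{\ell+1})-(D_\ell-D_{\ell+1})^2=D_{\ell-1}D_{\ell+1}-D_\ell^2>0.$$

The lower bound divided by $D_{\ell+1}$ equals

$$\frac{q_{\ell-1}(1-q_\ell)^2}{q_\ell\,(1-2q_{\ell-1}+q_{\ell-1}q_\ell)}.$$

This tends to $1$ because $q_\ell$ has a limit in $(0,1)$. By (3.4), the same computation applies to $\varepsilon_\ell=\mu_j-\theta_j^{(\ell)}$. ∎

## 5. Conclusion

Once the retained Ritz values have passed the first unwanted eigenvalue, a nonterminating restarted Krylov subspace iteration with fixed parameters slows down in every step, as measured by (3.2). If the degree is large compared with the number of steps, this monotonicity is the only restriction on factors in $(0,1)$. The identity behind it also yields a positive limit factor for each wanted eigenvalue whose eigenspace is not captured at once. We have not proved that the factors of a single Ritz value in a block are monotone.

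Two questions remain open here. One is whether the degree in Theorem 3.1 (iii) can be chosen independently of $L$. The other concerns inexact preconditioning: Lemma 3.2 uses polynomials in one symmetric matrix, and so its proof requires exact solves with $A$.
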